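# The VC Dimension of k-fold Disjoint Union

Claude

*Autonomous unpublished manuscript*

**Abstract**

Requiring the $k$ concepts in a union to be pairwise disjoint is shown to lower the maximum VC dimension. For classes of fixed VC dimension $d\ge2$ and large $k$, the loss is $\Theta(k\log k)$, with constants independent of $d$. For classes of $m$ concepts, where $m/k\to\infty$ and $\log\log m=o(k)$, disjoint unions cannot exceed $k\log_2(m/k)+o(k)$, while unrestricted unions reach $k\log_2(em/k)-o(k)$. The last bound disproves the version for unrestricted unions of a conjecture of Frein, Lévêque, and Sebő.

Keywords: combinatorial problems, VC dimension, unions of concepts, disjoint unions, bases of the powerset

## 1 Unions and Disjoint Unions

We call a family $\mathcal C$ of subsets of $X$ a **concept class** over $X$, and its members **concepts**. The **traces** of $\mathcal C$ on $Y\subseteq X$ are the sets $c\cap Y$ with $c\in\mathcal C$. If every subset of $Y$ is a trace, $Y$ is **shattered**. The supremum of the sizes of shattered sets is the **VC dimension**.

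The **$k$-fold union** $\mathcal C^k_\cup$ consists of the unions of at most $k$ concepts of $\mathcal C$. The **$k$-fold disjoint union** $\mathcal C^k_\sqcup$ consists of the unions of at most $k$ pairwise disjoint concepts. Both include the empty union. All logarithms written $\log$ have base 2.

## 2 The Value of Overlap

If $\mathcal C$ has VC dimension $d$, then $\mathcal C^k_\cup$ has VC dimension $O(dk\log k)$ by a result of Blumer *et al.* [3]. Eisenstat and Angluin [6] show that this order is attained for $d\ge5$. Eisenstat [5] extends the result to $d\ge2$, and Csikós *et al.* [4] attain the same order with halfspaces in four or more dimensions.

As its authors point out, the construction in [6] uses only disjoint unions. We ask whether anything is gained by letting the concepts overlap. Let $V_\cup(d,k)$ and $V_\sqcup(d,k)$ be the maximum VC dimensions of $\mathcal C^k_\cup$ and $\mathcal C^k_\sqcup$ over classes of VC dimension at most $d$. Our first result is that overlap raises the coefficient of $k\log k$ by an amount between two absolute positive constants.

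**Theorem 1.** *There is a real $\beta>0$ such that for every fixed $d\ge2$, as $k\to\infty$, we have $V_\cup(d,k)=(d-1+o(1))\,k\log k$, whereas*
$$\Big(\frac{d(d-1)}{d+\log e}-o(1)\Big)k\log k\ \le\ V_\sqcup(d,k)\ \le\ (d-1-\beta+o(1))\,k\log k.$$
*The fraction on the left exceeds $d-1-\log e$.*

The gain can be measured more precisely when we bound the number of concepts instead. Let $W_\cup(m,k)$ and $W_\sqcup(m,k)$ be the corresponding maxima over classes of at most $m$ concepts. The former is also the VC dimension of monotone disjunctions of at most $k$ out of $m$ variables. For $m\ge k$, counting unions gives $W_\cup(m,k)\le k\log(em/k)$. Littlestone's lower bound $k\lfloor\log(m/k)\rfloor$ [11] holds even for $W_\sqcup$: take $k$ disjoint blocks of $\lfloor\log(m/k)\rfloor$ points, and make each nonempty subset of a block a concept.

**Theorem 2.** *Suppose that $m/k\to\infty$. Then $W_\sqcup(m,k)\le k\log(m/k)+o(k)$. If in addition $\log\log m=o(k)$, then $W_\cup(m,k)=k\log(em/k)-o(k)$.*

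Under both hypotheses, overlap is therefore worth $(\log e+o(1))k$ points when $m/k$ is a power of 2.

Frein, Lévêque, and Sebő [9] conjecture that the block construction, with blocks as equal as possible, is a smallest class whose $k$-fold union contains every subset of $n$ points. They conjecture this both with and without disjointness and prove it for $n\le3k$. The case $k=2$ without disjointness is a conjecture of Erdős. For disjoint unions and fixed $k$, Ellis [7] proves the lower bound $(1-o(1))k2^{n/k}$, which the first part of Theorem 2 makes uniform in $k$. Ellis and Sudakov [8] prove the disjoint version when $n$ is large in terms of $k$ and either $k=2$ or $k$ divides $n$. The version without disjointness (Conjecture 3 in [8]) turns out to be false.

**Corollary 3.** *If $n/k\to\infty$ and $\log n=o(k)$, then a smallest class whose $k$-fold union contains every subset of $n$ points has $(1/e+o(1))\,k2^{n/k}$ concepts.*

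The block construction has at least $k(2^{n/k}-1)$ concepts, so $n=k^2$ gives a counterexample for every large $k$.

## 3 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $(k)_j:=k!/(k-j)!$. Entropy, mutual information, and the binary entropy function are denoted by $H$, $I$, and $h$. We use $(k)_j\ge(k/e)^j$ and, for $0\le p\le1$ and $\lambda>0$,
$$h(p)\le p\log(e/p)\le p\log(1/\lambda)+\lambda\log e.\tag{1}$$
If an event has probability 0 under the joint law of two random variables and probability $p$ under the product of their marginals, then their mutual information is at least $-\log(1-p)\ge p$.

**Sauer's lemma** [14] says that a class of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ni$ traces on $n$ points. For $n\ge d\ge1$, this is at most $(en/d)^d$.

**Janson's inequality** [2, Chapter 8] concerns a finite set whose elements are selected independently, together with a family of its subsets. Let $\mu$ be the expected number of members of the family that are wholly selected. Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting, wholly selected members. Then the probability that no member is wholly selected is at most $e^{-\mu+\Delta/2}$.

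## 4 Properties Required of the First Construction

Fix $d\ge2$ and $0<\varepsilon<1$. For a large integer $q$, let
$$t:=\lceil(\log q)^{12}\rceil,\qquad N:=tq,\qquad \ell:=\log N,\qquad L:=(d-1-\varepsilon)\ell.$$
Let $X:=[t]\times[q]$, and call the sets $\{i\}\times[q]$ **rows**. Section 5 supplies a class $\mathcal B$ over $X$ with three properties, which refine those used in [6].

1. Every singleton belongs to $\mathcal B$.

2. Whenever $R\subseteq U\subseteq X$ and $|R|\ge N/\ell^2$, some $c\in\mathcal B$ satisfies $c\cap U\subseteq R$ and $|c\cap R|\ge L/(\varepsilon+\log(|U|/|R|))$.

3. Distinct concepts share fewer than $d$ points, and each concept has at most one point in each row.

As in [6, Lemma 3], Property 3 keeps the VC dimension at most $d$, because shattering $d+1$ points requires two distinct concepts that share $d$ of them.

The next lemma adapts the greedy argument of [6]. The set $U$ in Property 2 lets the algorithm ignore points that it has already covered.

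**Lemma 4.** *If $\mathcal B$ has Properties 1 and 2, then every $s$-point set $S\subseteq X$ is a union of at most*
$$\frac{\log\binom Ns+\varepsilon s}{L}+\frac N{\ell^2}$$
*concepts, and a disjoint union of at most*
$$\frac{\log(N^s/s!)+\varepsilon s}{L}+\frac N{\ell^2}$$
*concepts.*

*Proof.* Let $R$ be the part of $S$ not yet covered. While $|R|\ge N/\ell^2$, add the concept given by Property 2. Then finish with singletons. For the first bound take $U:=R\cup(X\setminus S)$, which ensures $c\subseteq S$. For the second take $U:=X$, which ensures $c\subseteq R$.

When $|R|=r$, the size of $U$ is $u(r):=N-s+r$ in the first case and $u(r):=N$ in the second. In both cases $\psi(r):=\varepsilon+\log(u(r)/r)$ is nonincreasing. A step that reduces $|R|$ from $r$ to $r-i$ therefore satisfies
$$\psi(r-i+1)+\dots+\psi(r)\ge i\psi(r)\ge L.$$
Hence there are at most $\sum_{r=1}^s\psi(r)/L$ steps. Evaluating the sum gives the two bounds. □

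The first bound involves $\log\binom Ns\le N$, but $\log(N^s/s!)$ can be close to $N\log e$. We reduce this penalty for disjointness by treating $d$ points as a unit. The units must be arranged so that the VC dimension does not grow.

**Lemma 5.** *If $\mathcal B$ has Properties 1–3, there is a class $\mathcal D$ of VC dimension at most $d$ over $n:=dqt^{2^d-1}$ points such that, as $q\to\infty$, every set is a disjoint union of at most*
$$\Big(\frac{d+\log e+\varepsilon}{d(d-1-\varepsilon)}+o(1)\Big)\frac n{\log n}$$
*concepts of $\mathcal D$.*

*Proof.* Let $\mathcal V$ be the set of nonempty subsets of $[d]$. A **column** is a pair $(z,y)\in[t]^{\mathcal V}\times[q]$, and it contains the $d$ points $(z,y,i)$ with $i\in[d]$. For $v\in\mathcal V$, a **$v$-line** is the set of $N$ columns obtained by fixing all coordinates of $z$ except $z_v$. Place a copy of $\mathcal B$ on each $v$-line by identifying $(z,y)$ with $(z_v,y)\in X$. For each concept $b$ of that copy, put $b\times v$ in $\mathcal D$.

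Suppose that concepts $b\times v$ and $b'\times v'$ both meet two different columns $(z,y)$ and $(z',y')$. The row condition in Property 3 gives $z\ne z'$. These vectors then differ exactly in coordinate $v$, and also exactly in coordinate $v'$. So $v=v'$, and $b$ and $b'$ belong to the same copy of $\mathcal B$.

Now suppose that a $(d+1)$-point set $Y$ is shattered. It meets at least two columns. Choose $x\in Y$, if possible in a column containing another point of $Y$. Then $Y\setminus\{x\}$ still meets at least two columns. Concepts with traces $Y$ and $Y\setminus\{x\}$ thus have the forms $b\times v$ and $b'\times v$, with $b$ and $b'$ in the same copy. If the column of $x$ contains another point of $Y$, both concepts meet that column and therefore agree at $x$. Otherwise $b$ and $b'$ share $d$ columns, so $b=b'$. Both cases are contradictory.

It remains to represent a given set $S$. The **pattern** of a column is the subset of $[d]$ that $S$ induces on it. On each $v$-line, apply the disjoint part of Lemma 4 to the columns with pattern $v$. The resulting concepts of $\mathcal D$ partition $S$. If the line has $s$ such columns, (1) gives
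$$\log(N^s/s!)\le s\log(eN/s)\le sd+N2^{-d}\log e.$$
There are fewer than $2^dn/(dN)$ lines, and their values of $s$ sum to at most $n/d$. The number of concepts used is therefore at most
$$\frac nd\Big(\frac{d+\log e+\varepsilon}{L}+\frac{2^d}{\ell^2}\Big).$$
The lemma follows because $\log n=(1+o(1))\ell$. □

## 5 The First Construction

Let $K:=\lfloor\ell^4\rfloor$. We begin with the singletons, which gives Property 1, and perform $T:=\lceil N^{d-\varepsilon/2}\rceil$ trials. A trial draws independent uniform points $x_1,x_2,\ldots\in X$ and an independent uniform $j\in[K]$. It adds $\{x_1,\dots,x_j\}$ to $\mathcal B$ if these points lie in $j$ different rows and fewer than $d$ of them lie in any concept already present. Property 3 thus holds throughout.

For Property 2, fix $R\subseteq U$ with $|R|\ge N/\ell^2$, and condition on the outcomes of all earlier trials. Let
$$\psi:=\varepsilon+\log(|U|/|R|),\qquad i:=\lceil L/\psi\rceil=O(\ell).$$
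Let $\tau$ be the position of the $i$th term of the sequence that lies in $U$. Let $E$ be the event that the first $i$ terms in $U$ all lie in $R$. Then
$$\Pr[E]=(|R|/|U|)^i\ge2^{-L-\psi}\ge2^{-L}/(2\ell^2).$$

Define a distribution $\nu$ that gives mass $1/N$ to each point outside $U$ and mass $|U|/(|R|N)$ to each point of $R$. Conditional on $E$, the sequence $x_1,\dots,x_\tau$ is distributed as a sequence of independent draws from $\nu$, stopped at its $i$th term in $R$. No point has mass greater than $\ell^2/N$. Each of the following events therefore has probability $o(1)$ for independent draws from $\nu$.

- The stopping time exceeds $K$. Its mean is $iN/|U|=O(\ell^3)$.
- Two of the first $K$ draws lie in one row. The probability is at most $K^2\ell^2/t$.
- Some $d$ of the first $K$ draws lie in one concept already present. The probability is at most $(T+N)K^d(K\ell^2/N)^d$.

Given that $\tau\le K$, the trial chooses $j=\tau$ with probability $1/K$. For large $q$, then, each trial adds a concept with $c\cap U\subseteq R$ and $|c\cap R|=i$ with conditional probability at least $2^{-L}/(4\ell^6)$. The probability that no trial does so is at most
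$$\exp\big(-T2^{-L}/(4\ell^6)\big)\le\exp\big(-N^{1+\varepsilon/2}/(4\ell^6)\big)=o(3^{-N}).$$
There are at most $3^N$ pairs $(R,U)$, so $\mathcal B$ has all three properties with probability tending to 1.

We can now prove the lower bounds in Theorem 1. By Lemma 4, every subset of $X$ is a union of at most $\big(\frac{1+\varepsilon}{d-1-\varepsilon}+o(1)\big)N/\log N$ concepts. Consecutive values of $q$ give values of $N$ whose ratio tends to 1, and the same is true of $n$ in Lemma 5. Choosing $q$ as large as $k$ permits in each case, we obtain
$$\liminf_{k\to\infty}\frac{V_\cup(d,k)}{k\log k}\ge\frac{d-1-\varepsilon}{1+\varepsilon},\qquad
\liminf_{k\to\infty}\frac{V_\sqcup(d,k)}{k\log k}\ge\frac{d(d-1-\varepsilon)}{d+\log e+\varepsilon}.$$
Now let $\varepsilon\to0$.

## 6 The Second Construction

Theorem 2 allows us to waste only $o(1)$ points per concept, which is less than the greedy analysis loses. We therefore choose all $k$ concepts of a union at once. As in group testing [1], we draw concepts so that the union of $k$ of them is uniformly distributed. Before estimating a second moment we discard atypical tuples, an idea familiar from channel resolvability [10].

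**Lemma 6.** *Let $a:=n/k$ and suppose that $2\le k\le a$. There is a class $\mathcal C$ of at most $(1+o(1))(n\cdot k!)^{1/k}2^a$ concepts such that $\mathcal C^k_\cup=2^{[n]}$. Here $o(1)$ tends to 0 as $a\to\infty$, uniformly in $k$.*

*Proof.* Note that $n\le a^2$. We treat small and large target sets $S\subseteq[n]$ separately.

Suppose first that $|S|<n/4$. Give weight $2$ to each point of $S$ and weight $\log(4/3)$ to every other point. The total weight is at most $nh(1/4)<0.82n$. Scanning $[n]$ from left to right, end an interval as soon as its weight reaches $0.82a$. This produces at most $k$ intervals, each of weight at most $0.82a+2$. For a fixed interval, the numbers $2^{-\text{weight}}$ sum to 1 over all possible intersections with $S$, so at most $2^{0.82a+2}$ intersections can arise. We put all of them in $\mathcal C$, for all intervals. These $o(2^a)$ concepts handle every small $S$.

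For the large sets, let $\pi$ be the distribution on subsets of $[n]$ that omits each point independently with probability $2^{-1/k}$. Let $M:=(n\cdot k!)^{1/k}2^a$, and choose an integer $Q\ge\max(M,ak^2)$. An **item** is a pair $(A,i)$ consisting of a set $A\subseteq[n]$ and a label $i\in[Q]$. Select each item $(A,i)$ independently with probability $M\pi(A)/Q$, and put the selected sets in $\mathcal C$. By Chebyshev's inequality, at most $(1+o(1))M$ items are selected, with probability tending to 1.

Fix $S$ with $|S|\ge n/4$. Suppose that $A_1\cup\dots\cup A_k=S$, and let $J\subset[k]$ have size $j$, where $0<j<k$. Write $j^*:=\min(j,k-j)$ and $A_J:=\bigcup_{i\in J}A_i$. Define
$$\rho_J:=2^{a(k-j)}\Pr[A_J\cup B_1\cup\dots\cup B_{k-j}=S],$$
where the $B_i$ are independent draws from $\pi$. Put $w:=2^{1-j/k}$. The $B_i$ all omit a given point with probability $1/w$, and $2^{a(k-j)}=w^n$. Hence
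$$\rho_J=w^{|A_J|}(w-1)^{|S\setminus A_J|}.$$
Let $\eta:=2^{-a/200}$. Call the tuple $(A_1,\dots,A_k)$ **good** if its union is $S$ and $\rho_J\le\eta^{2j^*}$ for every such $J$.

We first show that most tuples with union $S$ are good. Draw $A_1,\dots,A_k$ independently from $\pi$, and condition on their union being $S$, an event of probability $2^{-n}$. Different points remain independent, and a point of $S$ lies outside $A_J$ with probability $2(w/2)(1-1/w)=w-1$. Thus $\rho_J$ is a product of $|S|$ independent copies of a variable $\xi$ that equals $w$ with probability $2-w$ and equals $w-1$ with probability $w-1$. We have $\mathbb E\xi=1$, so
$$1-\big(\mathbb E\sqrt\xi\big)^2=(2-w)(w-1)\big(\sqrt w-\sqrt{w-1}\big)^2\ge\frac jk\cdot\frac{(k-j)\ln2}{k}\cdot\frac16\ge\frac{j^*\ln2}{12k}.$$
It follows that $\mathbb E\sqrt\xi\le2^{-j^*/(24k)}$, and therefore $\mathbb E\sqrt{\rho_J}\le2^{-aj^*/96}\le\eta^{2j^*}$. Markov's inequality gives $\Pr[\rho_J>\eta^{2j^*}]\le\eta^{j^*}$. Since $\binom kj\le k^{j^*}$, the tuple fails to be good with conditional probability at most $2\sum_{i\ge1}(k\eta)^i=o(1)$.

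Apply Janson's inequality to the sets of $k$ items that have distinct labels and form a good tuple. We have just shown that
$$\mu=(1-o(1))\binom Qk(M/Q)^k2^{-n}=(1-o(1))\,n.$$
To bound $\Delta$, fix one such set of items and a subset $J$ of $j$ items to be shared with a second. Put $r:=M2^{-a}$. The expected number of selected ways to supply the other $k-j$ items of the second set is at most
$$\binom Q{k-j}(M/Q)^{k-j}\,2^{-a(k-j)}\rho_J\le\frac{r^{k-j}}{(k-j)!}\,\eta^{2j^*}.$$
Since $r^k=n\cdot k!$, we have $k/e\le r\le nk$. The fraction on the right is thus at most $(nk)^{k-j}$. It also equals $n(k)_j/r^j$, which is at most $ne^j$. Together these bounds show that it is at most $(3nk)^{j^*}$. Consequently
$$\Delta\le2\mu\sum_{i\ge1}(3nk^2\eta^2)^i=o(\mu).$$

The probability that $S\notin\mathcal C^k_\cup$ is therefore at most $e^{-(1-o(1))n}=o(2^{-n})$, uniformly in $S$. A union bound over $S$ completes the proof. □

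We now prove Corollary 3. Suppose that $a:=n/k\to\infty$ and $\log n=o(k)$. If $k\le a$, Lemma 6 and Stirling's formula give a class of at most $(1+o(1))(k/e)2^a$ concepts.

If $k>a$, write $k$ as a sum of integers $k_i$ between $a/3$ and $a$. Apply Lemma 6 to each $k_i$, on disjoint sets of $\lceil ak_i\rceil$ points. The $i$th class has at most $(1+o(1))(k_i/e)2^a$ concepts, uniformly in $i$. Taking all these concepts together and deleting surplus points gives the same bound as before.

Conversely, $m$ concepts have at most $(e(m+k)/k)^k$ unions of at most $k$ members, so at least $(k/e)2^a-k$ concepts are necessary. This proves the corollary.

For the second part of Theorem 2, fix $\varepsilon>0$ and set $n:=\lfloor k\log(em/k)-\varepsilon k\rfloor$. The hypotheses of Corollary 3 hold, and it supplies a class of at most $(2^{-\varepsilon}+o(1))m\le m$ concepts whose $k$-fold union shatters $n$ points. The matching upper bound is the counting bound of Section 2.

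## 7 Upper Bounds for Disjoint Unions

Suppose that $\mathcal C^k_\sqcup$ shatters an $n$-point set $X$. Replacing concepts by their traces, we may assume that $\mathcal C$ is a class over $X$. For each $S\subseteq X$, fix a partition $\mathcal R(S)$ of $S$ into at most $k$ nonempty concepts. We take $S$ uniformly at random, so that $H(S)=n$. Both upper bounds rest on the observation that revealing one part of $\mathcal R(S)$ rules out every other concept that meets it.

### 7.1 Classes of m concepts

Let $b:=\log(m/k)\to\infty$ and $s:=\lfloor\sqrt b\rfloor$. Call a concept **large** if it has at least $s$ points, and **small** otherwise. Let $p_c:=\Pr[c\in\mathcal R(S)]$, so that $\sum_cp_c\le k$.

First reveal the union $S_0$ of the small parts of $\mathcal R(S)$. Applying (1) at each point with $\lambda:=2^{-(b-\log e)/s}=O(2^{-\sqrt b})$, we get
$$H(S_0)\le\mathbb E|S_0|\log(1/\lambda)+n\lambda\log e\le(b-\log e)\sum_{c\text{ small}}p_c+n\lambda\log e.\tag{2}$$

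Next reveal the large parts in random order, as in Radhakrishnan's proof of Bregman's theorem [12]. Give each large concept $c$ an independent uniform time in $[0,1]$, and reveal at that time whether $c\in\mathcal R(S)$. Call $c$ **available** if it is disjoint from $S_0$ and from all parts revealed earlier. Only available concepts can be parts.

Let $q_c(x)$ be the probability that $c$ is available, given that its time is $x$. Except with probability at most $\delta:=2^{1-s}$, the concept $c$ meets $S$ but is not contained in $S$. In that case it meets some part other than itself, and it can be available only if that part is large and has a later time. Thus $q_c(x)\le1-x+\delta$.

We use the chain rule conditional on the times. The contribution of $c$ is at most the entropy of its indicator given its time and availability, which is
$$\int_0^1q_c(x)\,h\Big(\frac{p_c}{q_c(x)}\Big)dx\le p_c\int_0^1\log\frac{e(1-x+\delta)}{p_c}\,dx=p_c\log(1/p_c)+gp_c,$$
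where $g:=(1+\delta)\log(1+\delta)-\delta\log\delta=o(1)$. By (1) with $k/m$ in place of $\lambda$,
$$p_c\log(1/p_c)\le(b-\log e)p_c+(k/m)\log e.$$
Summing over the at most $m$ large concepts and adding (2) yields
$$n\le kb+kg+n\lambda\log e.$$
Counting gives $n\le k(b+\log e)$, so the last two terms are $o(k)$. This completes the proof of Theorem 2.

### 7.2 Classes of VC dimension d

The preceding argument uses a single conflict for each concept. When the VC dimension is bounded, there must be many more. The following lemma counts the conflicts between two independent random partitions.

**Lemma 7.** *Let $\mathcal C$ be a class of VC dimension at most $d$ over $n$ points, where $d\ge1$. Let $\mathcal R$ be a random family of pairwise disjoint concepts, and let $p_c:=\Pr[c\in\mathcal R]$. If $H(\bigcup\mathcal R)\ge n/4$, then*
$$\sum_{(c,c'):\ c\cap c'\ne\emptyset}p_cp_{c'}\ge\alpha n/d,\qquad\text{where }\alpha:=2^{-42}.$$

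*Proof.* We remove from each concept some pieces that are cheap to describe, and then apply the Cauchy–Schwarz inequality to what remains. Maintain a set $Z_c\subseteq c$ for each concept, initially $c$ itself, and write
$$P(x,y):=\sum_{c:\ x,y\in Z_c}p_c.$$
These numbers never increase as points are removed. Disjointness gives $\sum_{c\ni x}p_c\le1$ for every point $x$.

Let $f_j:=128d(j+1)$, and let $J\ge0$ be the least integer with $d2^J\ge n$. For $j=J,J-1,\dots,0$, perform the following stage.

1. For each point $x$, let $Y_{x,j}$ consist of the $\min(n,d2^j)$ points $y$ with the largest current values of $P(x,y)$, breaking ties arbitrarily.

2. While some $c$ and $x$ satisfy $|Z_c\cap Y_{x,j}|\ge f_j$, record the **piece** $(x,j,c\cap Y_{x,j})$ for $c$, and replace $Z_c$ by $Z_c\setminus Y_{x,j}$.

This procedure depends only on the numbers $p_c$. From the end of stage $j$ onward,
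$$\sum_{y\in Y_{x,j}}P(x,y)=\sum_{c:\ x\in Z_c}p_c\,|Z_c\cap Y_{x,j}|\le f_j.\tag{3}$$

Let $\theta_j:=f_{j+1}/(d2^j)$, which decreases with $j$. We claim that from the start of stage $j$ onward, $P(x,y)\le\theta_j$ for all $y\notin Y_{x,j}$. This is vacuous for $j=J$. At the start of a stage $j<J$, every $y$ with $P(x,y)>\theta_j$ lies in $Y_{x,j+1}$, by downward induction. By (3) there are fewer than $d2^j$ such points, so they all enter $Y_{x,j}$. This proves the claim.

For the rest of the proof, $Z_c$ and $P$ have their final values. Grouping the points $y$ by the least $j$ for which $y\in Y_{x,j}$, we obtain
$$\sum_yP(x,y)^2\le f_0+\sum_{j\ge1}f_j\theta_{j-1}=(128+22\cdot128^2)\,d\le2^{19}d.\tag{4}$$

We next show that many points remain. Write $\bigcup\mathcal R=W\cup Z$, where $W$ is the union of the traces recorded for members of $\mathcal R$, and $Z:=\bigcup_{c\in\mathcal R}Z_c$. Assign weight $f_j$ to a piece of stage $j$. Each recorded piece removes at least its weight in points, and the members of $\mathcal R$ are disjoint. So $W$ is determined by a set of pieces of total weight at most $n$.

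By Sauer's lemma, there are at most $n(e2^j)^d$ possible pieces of stage $j$. The number of sets of pieces with total weight at most $n$ is therefore at most
$$2^{n/16}\prod_{\text{pieces}}\big(1+2^{-\text{weight}/16}\big)\le2^{n/16}\exp\Big(n\sum_{j\ge0}\big(e2^{-7j-8}\big)^d\Big)\le2^{n/16}e^{en/254}\le2^{n/12}.$$
Hence $H(Z)\ge n/4-n/12=n/6$. On the other hand, $\Pr[x\in Z]=P(x,x)$, so $H(Z)\le nh(z)$, where $z$ is the average of the numbers $P(x,x)$. Since $h(1/50)<1/6$, we have $z\ge1/50$, and thus $\sum_xP(x,x)^2\ge n/2500$.

Finally, the Cauchy–Schwarz inequality and (4) give
$$\sum_{c\cap c'\ne\emptyset}p_cp_{c'}\ge\frac{\big(\sum_{c,c'}p_cp_{c'}|Z_c\cap Z_{c'}|\big)^2}{\sum_{c,c'}p_cp_{c'}|Z_c\cap Z_{c'}|^2}=\frac{\big(\sum_xP(x,x)^2\big)^2}{\sum_{x,y}P(x,y)^2}\ge\frac{(n/2500)^2}{2^{19}dn}\ge\frac{\alpha n}d.\qquad\square$$

We turn to the upper bounds in Theorem 1. Let $\mathcal C$ have VC dimension at most $d$. By Sauer's lemma it has at most $m:=n^d+1$ traces on $n$ points. Put
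$$\Lambda:=k\log\frac{e(m+k)}k.$$
If $\mathcal C^k_\cup$ shatters these points, counting unions gives $n\le\Lambda$. For fixed $d$ this forces $n=O(k\log k)$, and hence
$$n\le\Lambda\le(d-1+o(1))\,k\log k.\tag{5}$$
This is the required bound on $V_\cup(d,k)$.

Now suppose that $\mathcal C^k_\sqcup$ shatters the points and that $k\ge4$. We show that
$$n\Big(1+\frac\alpha{24d}\Big)\le\Lambda.\tag{6}$$
We may assume that $\Lambda\le2n$. Introduce $k$ distinctly labeled copies of the empty set, and use an initial segment of them to pad each $\mathcal R(S)$ to exactly $k$ members. Let $c_1,\dots,c_k$ list these members in uniformly random order. The list is exchangeable, its entropy is $n+\log k!$, and each term takes at most $m+k$ values.

Write $c_{\le j}$ for the first $j$ terms, and let $I_j:=I(c_{j+1};c_{j+2}\mid c_{\le j})$. By exchangeability,
$$I_j=H(c_{j+1}\mid c_{\le j})-H(c_{j+2}\mid c_{\le j+1}).$$
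These differences telescope, as in correlation rounding [13], and the chain rule gives
$$n=kH(c_1)-\log k!-\sum_{j=0}^{k-2}(k-j-1)I_j\le\Lambda-\sum_{j=0}^{k-2}(k-j-1)I_j.\tag{7}$$

Fix $j\le k/4$. Then
$$H(S\mid c_{\le j})=n+\log(k)_j-H(c_{\le j})\ge n-j\Lambda/k\ge n/2.$$
No conditional law of $S$ has entropy above $n$. With probability at least $1/3$, therefore, the observed value of $c_{\le j}$ leaves $S$ with entropy at least $n/4$. Condition on such a value. The union of the remaining parts then determines $S$, so Lemma 7 applies to the family of remaining nonempty parts.

In the notation of that lemma, each of $c_{j+1}$ and $c_{j+2}$ equals a given nonempty concept $c$ with probability $p_c/(k-j)$. Under the product of their conditional marginals they intersect with probability at least $\alpha n/(dk^2)$. Under their joint conditional law they never intersect. The bound on mutual information in Section 3 now gives
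$$I_j\ge\frac{\alpha n}{3dk^2}.$$

There are at least $k/4$ integers $j$ with $0\le j\le k/4$, and each has $k-j-1\ge k/2$. Since every $I_j$ is nonnegative, (7) implies (6). For $d\ge2$,
$$\frac{d-1}{1+\alpha/(24d)}\le d-1-\frac\alpha{72}.$$
Combining (5) and (6) thus completes the proof of Theorem 1, with $\beta:=\alpha/72$.

## 8 Discussion

Taking complements turns these results into statements about intersections. Disjointness becomes the requirement that each point be excluded by at most one of the $k$ concepts.

A lower bound proved with disjoint unions also applies to symmetric differences, as noted in [6]. Theorem 1 shows that a proof of this kind cannot reach the best leading coefficient for unions at any fixed $d\ge2$, although the relative loss is only $\Theta(1/d)$. We have made no attempt to optimize $\beta$, and we do not know the leading coefficient of $V_\sqcup(d,k)$ for any $d\ge2$.

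The hypothesis $\log\log m=o(k)$ in Theorem 2 comes from the factor $n^{1/k}$ in Lemma 6, which pays for the union bound over all target sets. Our argument therefore does not decide whether overlap helps when $k$ is fixed and $m\to\infty$. In particular, it does not settle the conjecture of Erdős for $k=2$.

## References

[1] Matthew Aldridge, Oliver Johnson, and Jonathan Scarlett. Group testing: an information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15(3–4):196–392, 2019.

[2] Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[3] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

[4] Mónika Csikós, Nabil H. Mustafa, and Andrey Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *J. Machine Learning Research*, 20(81):1–8, 2019.

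[5] David Eisenstat. k-fold unions of low-dimensional concept classes. *Information Processing Letters*, 109(23–24):1232–1234, 2009.

[6] David Eisenstat and Dana Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 101(5):181–184, 2007.

[7] David Ellis. Note on generating all subsets of a finite set with disjoint unions. *Electronic J. Combinatorics*, 16(1):N16, 2009.

[8] David Ellis and Benny Sudakov. Generating all subsets of a finite set with disjoint unions. *J. Combinatorial Theory, Series A*, 118(8):2319–2345, 2011. arXiv:1010.4877.

[9] Yannick Frein, Benjamin Lévêque, and András Sebő. Generating all sets with bounded unions. *Combinatorics, Probability and Computing*, 17:641–660, 2008.

[10] Te Sun Han and Sergio Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

[11] Nick Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

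[12] Jaikumar Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combinatorial Theory, Series A*, 77(1):161–164, 1997.

[13] Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, pages 373–387, 2012.

[14] Norbert Sauer. On the density of families of sets. *J. Combinatorial Theory, Series A*, 13(1):145–147, 1972.
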